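# Priced UCB: Competing With the Bayes-Optimal Policy in Linear Contextual Bandits Using One Posterior Sample per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TS-UCB policy of Baek and Farias tunes an upper confidence bound with posterior samples of the optimal reward. Its guarantees, like the standard ones for Thompson sampling, are worst-case over priors. We ask how close so cheap a rule can come to the best policy for the prior at hand.

We study $d$-dimensional linear contextual bandits with Gaussian noise, bounded features, an arbitrary bounded prior, and i.i.d. contexts from an unknown distribution. We give an index policy that draws one posterior sample per round and has Bayes regret at most $\tilde O(d)\cdot\mathrm{OPT}+\tilde O(d^3)$. Here OPT is the Bayes regret of the best policy that sees all contexts in advance. The bound holds for any linear Gaussian feedback structure. For algorithms that access the prior through polynomially many posterior samples, the factor $d$ is necessary up to logarithms, even with two actions per round. Thompson sampling and TS-UCB can exceed OPT by a factor $\Omega(\sqrt T/\log T)$ when $d=3$. A simpler version of our policy, which also uses posterior means, is competitive in nonlinear models that admit confidence bounds.

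## 1. Introduction

In a Bayesian bandit problem, the prior determines an optimal way to balance exploration and exploitation. That policy solves a dynamic program over posteriors, and in a contextual problem it also depends on the distribution of future contexts. It is rarely computable, so heuristics such as Thompson sampling (TS) are used instead.

Baek and Farias (2020) asked how much can be gained over TS at essentially the same computational cost. Their policy, TS-UCB, can be read as a UCB rule whose coefficient is set by a posterior sample of the optimal reward. It beats TS in their experiments, all of which are contextual. Their theorems match the worst-case bounds for TS, and so do not show how much room for improvement remains. They also note that their rule gives up the ability of information-directed sampling (IDS) to exploit complex information structures.

**This Paper:** We compare directly with the best policy for each prior. We keep the two ingredients of TS-UCB, a sampled optimal reward and a confidence radius, but combine them differently. The exploration bonus is the *squared* radius multiplied by a price. The price grows with the regret incurred so far, which posterior samples estimate without bias. We call the policy Priced UCB (P-UCB).

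**Our Contributions:** Let OPT be the least Bayes regret of a policy that knows the prior and sees the whole context sequence in advance. Assume i.i.d. contexts, bounded mean rewards and Gaussian noise. Our policies do not know the context distribution. We prove:

*If a model has confidence bounds whose squared radii sum to at most $W$, then P-UCB, using posterior means and one posterior sample per round, has Bayes regret $\tilde O(\min\{W\cdot\mathrm{OPT},\sqrt{WT}\}+W)$.*

*For the linear bandit with bounded features and any bounded prior, a batched version that uses only one posterior sample per round has Bayes regret $\tilde O(d\cdot\mathrm{OPT}+d^3)$.*

These are Theorems 1 and 2. In fixed dimension, Theorem 2 shows that planning, knowledge of the context distribution and knowledge of the future are together worth only polylogarithmic factors and additive terms. Theorem 3 shows that the factor $d$ is essentially optimal for sampling-based algorithms. Proposition 1 shows that TS and TS-UCB have no such guarantee, and that no policy has one for arbitrary context sequences.

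### 1.1. Related Literature

Standard Bayes regret bounds for TS and IDS (Russo and Van Roy 2014, 2018) do not compare with the optimal policy. Instance-optimal results for linear and contextual bandits (Lattimore and Szepesvári 2017, Hao et al. 2020) fix the parameter and let the horizon grow. Kirschner et al. (2020) study IDS under the linear feedback model used here. Hao et al. (2022) show that IDS benefits from taking the context distribution into account.

The closest results concern independent arms without contexts. The index policy of Gittins (1979) is optimal under discounting. Guha and Munagala (2013) approximate the optimal finite-horizon reward, which does not imply an approximation of regret. Guha and Munagala (2014) proved for two arms, and Sellke and Valiant (2026) for any number, that TS selects suboptimal arms at most twice as often in expectation as any other policy. The latter proof simulates a competing policy from stored observations, as ours does. Singhvi et al. (2026) obtain exact asymptotics for high-dimensional Gaussian bandits. We know of no published guarantee relative to the optimal regret for arbitrary priors in contextual problems.

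Several of our ingredients have precedents. Abbasi-Yadkori et al. (2020) balance estimated regrets, and their linear rule divides a gap by a squared radius. Subtracting a multiple of information from regret underlies the decision-estimation coefficient (Foster et al. 2021). Our treatment of rare contexts uses reward-free exploration as in Zanette et al. (2021). Our potential function is the logarithm of the characteristic function of a cone (Güler 1996).

Sections 2 and 3 give the model, the policies and the upper bounds. Section 4 states the lower bounds, and Section 5 outlines the analysis. The proofs are in the appendices.

## 2. Model

A parameter $\theta$ is drawn from a prior $q$. In each round $t\le T$ the agent receives a *menu* $\mathcal A_t$, which is a finite nonempty list of actions. Menus are i.i.d. from an unknown distribution and independent of $\theta$. The agent chooses $A_t\in\mathcal A_t$, earns mean reward $f_\theta(A_t)\in[-\frac12,\frac12]$, and receives an observation.

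The horizon $T$ is known, and ties are broken by list order. Let $H_t$ be everything the agent has seen or drawn before $\mathcal A_t$ arrives.

The gap of action $a$ in menu $M$ is
$$\Delta_\theta(M,a)=\max_{b\in M}f_\theta(b)-f_\theta(a)\in[0,1].$$
We write $\Delta_\nu$ for its mean under $\theta\sim\nu$. The Bayes regret of a policy is
$$\mathrm{BayesRegret}(T,\pi)=\mathbb E\sum_{t=1}^T\Delta_\theta(\mathcal A_t,A_t).$$

A *clairvoyant* policy knows $q$ and sees $\mathcal A_1,\dots,\mathcal A_T$ before round 1. Let $\mathrm{OPT}(T)$ be the infimum of the Bayes regret over clairvoyant policies. It is nondecreasing in $T$, and it is at most the ordinary Bayes-optimal regret. The letter $C$ denotes universal constants.

### 2.1. Bandits with Confidence Bounds

Here the observation is $f_\theta(A_t)$ plus independent $N(0,1)$ noise. We are given $H_t$-measurable functions $\hat\mu_t$ and $\mathrm{rad}_t$, and a number $W\ge1$, such that under any policy
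$$\Pr\big(\exists a:|f_\theta(a)-\hat\mu_t(a)|>\mathrm{rad}_t(a)\big)\le T^{-3}\quad\text{for each }t,$$
and surely
$$\sum_{t=1}^T\min\{1,\mathrm{rad}_t(A_t)^2\}\le W.$$
In this setting put $\ell=\ln(24T)$.

### 2.2. Linear Bandit

Here $\theta\in\mathbb R^d$ and $\|\theta\|\le S$. The prior is otherwise arbitrary. Each action has a known vector $X(a)$ and a known matrix $O(a)$ with $d$ columns, where $\|X(a)\|\le L$ and $\|O(a)\|_F\le L$. The mean reward and the observation are
$$f_\theta(a)=\langle\theta,X(a)\rangle,\qquad Y_t=O(A_t)\theta+\xi_t,$$
with independent noise $\xi_t\sim N(0,I)$.

The choice $O(a)=X(a)^\top$ gives the linear contextual bandit. Other choices give semi-bandit feedback, side observations, known unequal noise levels and unobserved rewards.

In this setting put $\ell=\ln(24T(1+SL))$, and write
$$J(a)=O(a)^\top O(a),\qquad w_V(a)=\operatorname{tr}(V^{-1}J(a)).$$
Under bandit feedback, $w_V(a)=\|X(a)\|_{V^{-1}}^2$ is the squared radius up to scale.

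## 3. Algorithm

P-UCB maintains a price $\lambda$ and plays the action that maximizes

$$\text{estimated reward}+\lambda\cdot\text{squared radius}.$$

It then draws a posterior sample $\tilde\theta_t$, computes the sampled optimal reward $\tilde f_t=\max_{a\in\mathcal A_t}f_{\tilde\theta_t}(a)$, and records the *charge*
$$c_t=\tilde f_t-f_{\tilde\theta_t}(A_t).$$
The price rises as charges accumulate.

TS-UCB sets its coefficient from the current menu alone. The price in P-UCB carries over between menus, so regret suffered in one context leads the policy to buy information in another.

### 3.1. Bandits with Confidence Bounds

Let $\rho_t(a)=\min\{1,\ell\,\mathrm{rad}_t(a)^2\}$. Start with $\lambda=512$ and play
$$A_t\in\operatorname*{argmax}_{a\in\mathcal A_t}\ \mathbb E[f_\theta(a)\mid H_t]+\lambda\rho_t(a).$$
Draw $\tilde\theta_t$ from the posterior given $H_t$. When the charges recorded at the current price reach $10\lambda W\ell$, double $\lambda$.

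**Theorem 1.** *In the model of Section 2.1, for every prior and menu distribution,*
$$\mathrm{BayesRegret}(T,\text{P-UCB})\le C\min\big\{W\ell^2\,\mathrm{OPT}(T),\ \sqrt{WT}\big\}+CW\ell.$$

For linear bandit feedback with $S\le\sqrt d$ and $L\le1$, the confidence sets of Abbasi-Yadkori et al. (2011) give $W=O(d^2\ell^2)$. Theorem 1 then retains the $O(d\sqrt T\log T)$ bound of TS-UCB, up to the additive term. Its competitive factor is $\tilde O(d^2)$, which we now improve.

### 3.2. Linear Bandit

The batched version freezes the posterior during epochs. It replaces the posterior mean with a running average of samples, and it handles rare menus separately. Set
$$\kappa=100d\ell,\qquad \lambda_k=2048\,\ell\,(1+1/\kappa)^{k-1},\qquad \epsilon=(\kappa\ell)^{-2},\qquad \tau=\epsilon/\lambda_1.$$

The policy maintains a matrix $U_t$, starting from $U_0=I/(2S^2\ell)$. For $n=1,2,4,\dots$, *stage* $n$ consists of rounds $n+1,\dots,\min\{2n,T\}$. During stage $n$, a menu is *familiar* if all its actions satisfy $w_{U_n}(a)\le\tau$. Round 1 is played as an unfamiliar round.

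Each stage is divided into epochs $k=1,2,\dots$. At the start of an epoch, let $\nu$ be the current posterior, set $V=\epsilon U_n$, and discard earlier samples. Let $\bar\theta$ be the average of the samples drawn so far in the epoch, or $0$ if there are none. Round $t$ proceeds as follows.

1. If $\mathcal A_t$ is unfamiliar, play a maximizer of $w_{U_{t-1}}(a)$ and set $U_t=U_{t-1}+J(A_t)$.
2. If $\mathcal A_t$ is familiar, play a maximizer of $\langle\bar\theta,X(a)\rangle+\lambda_kw_V(a)$. Add $J(A_t)$ to $V$ and set $U_t=U_{t-1}$.
3. Draw $\tilde\theta_t\sim\nu$. Record the charge $c_t$ if the menu is familiar, and zero otherwise.

Epoch $k$ is *completed* when its charges reach $\kappa\lambda_k$. It is cut off if the stage ends first.

Under bandit feedback, a round takes one posterior sample and $O(|\mathcal A_t|d^2)$ arithmetic operations, as does one-sample TS-UCB.

**Theorem 2.** *In the model of Section 2.2, for every prior and menu distribution,*
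$$\mathrm{BayesRegret}(T,\text{batched P-UCB})\le Cd\ell^2\,\mathrm{OPT}(\lceil T/\kappa\rceil)+Cd^3\ell^7.$$
*In particular, the regret is at most $Cd\ell^2\,\mathrm{OPT}(T)+Cd^3\ell^7$.*

On every fixed instance, the policy therefore attains the optimal exponent of $T$. The shorter horizon on the right gives more. If $\mathrm{OPT}(n)\le An^\alpha$ for all $n$, with $\alpha\in[0,1]$, then for $T\ge\kappa$ the regret is $\tilde O(d^{1-\alpha}AT^\alpha+d^3)$.

The constants are chosen for the proof, and we make no empirical claims. We do not know whether the additive term is optimal.

## 4. Lower Bounds

A *sampling oracle* takes any finite list of actions and observations, real or invented, and returns a sample from the corresponding posterior. Consider algorithms that know the model and the menu distribution and have unlimited computation, but access the prior only through this oracle.

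**Theorem 3.** *Let $d$ be sufficiently large, $T\ge d^2$ and $2\le Q\le e^{d/20}$. For every algorithm making at most $Q$ oracle calls, there is a linear instance with bandit feedback, two actions per menu, $S=\sqrt d$ and $L=1$, on which*
$$\mathrm{BayesRegret}\ge\frac{\sqrt T}{320},\qquad\mathrm{OPT}(T)\le\frac{C\sqrt T\,\ln Q\,\ln T}{d}.$$

Take $T$ to be a large fixed power of $d$, and $Q$ polynomial in $T$. Any guarantee of the form $\alpha\,\mathrm{OPT}+\mathrm{poly}(d,\log T)$ then requires $\alpha=\Omega(d/\log^2T)$.

**Proposition 1.** *The following hold for linear bandit feedback and all large $T$.*

*(a) There is an instance with $d=3$ and $\mathrm{OPT}(T)=O(\log T)$ on which TS, and TS-UCB with its ridge estimates, have Bayes regret at least $\sqrt T/50$.*

*(b) There is a prior with $d=O(\log T)$ such that every non-clairvoyant policy has Bayes regret at least $\sqrt T/50$ on some deterministic menu sequence whose clairvoyant regret is $O(\log T)$.*

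## 5. Outline of Regret Analysis

A *selection rule* $\sigma$ is a measurable map that picks one action from each menu. For a function $u(M,a)$, write $u(\sigma)=\mathbb E_M[u(M,\sigma(M))]$, where $M$ is a fresh menu.

Both upper bounds rest on the same observation. The total bonus that P-UCB can collect at a given price is limited. If its charges are much larger than this limit, then *every* selection rule has a large gap relative to the information it gathers. We turn this into a lower bound on OPT by simulating the clairvoyant policy from P-UCB's own data. For Theorem 1, a plug-in simulation suffices. For Theorem 2, each epoch supplies the data for one further block of the simulation.

Fix a stage $n$ of the batched policy and write $U=U_n$. When computing gaps and features within this stage, we replace every unfamiliar menu by a *blank* menu, whose only action has $X=0$ and $O=0$. Given $U$, the resulting menus are still i.i.d.

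Let $\mathcal F_k$ be everything seen or drawn before epoch $k$, and let $\nu_k$ be the corresponding posterior. Let $\bar k$ be the last epoch started, with $\nu_{\bar k+1}$ the posterior at the end of the stage. Let $\Sigma$ be the sum of $\lambda_k$ over completed epochs. Then
$$\Sigma\le T/\kappa,\qquad\lambda_{\bar k}\le\lambda_1+\Sigma/\kappa,\qquad\sum_{k\le\bar k}\lambda_k\le\lambda_1+2\Sigma.\tag{1}$$

For a completed epoch with length $n_k$ and final matrix $V_k$, define the *load* of an action by
$$p_k(a)=w_{V_k}(a)+\kappa/n_k.$$
Since $V_k\succeq\epsilon U$ and $n_k\ge\kappa\lambda_k$, every action in a familiar or blank menu has load at most $2/\lambda_1$.

**Proposition 2.** *Given $\mathcal F_k$, with probability at least $1-4e^{-\ell}$, epoch $k$ either is not completed or satisfies*
$$\lambda_k\,p_k(\sigma)\le16\,\Delta_{\nu_k}(\sigma)\quad\text{for all }\sigma.\tag{2}$$

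Inequality (2) concerns the old posterior, and the epoch's observations may reveal that some rule is much cheaper than it appeared. Say that epoch $k$ *collapses* if, for some $\sigma$,
$$\Delta_{\nu_{k+1}}(\sigma)+1/T<\tfrac12\big(\Delta_{\nu_k}(\sigma)+1/T\big).$$

**Proposition 3.** $\ \mathbb E\sum_{k\le\bar k}\lambda_k\mathbf 1\{k\text{ collapses}\}\le12d\ell\lambda_1+0.12\,\mathbb E\Sigma.$

Call an epoch *good* if it is completed, satisfies (2), and does not collapse.

**Proposition 4.** $\ \mathbb E\sum_{k\text{ good}}\lambda_k\le C\big(\mathrm{OPT}(\lceil T/\kappa\rceil)+1\big).$

Together these propositions bound $\mathbb E\Sigma$, and hence the regret of the stage.

## Appendix A. Regret Analysis

We use $\ell>3$ and $Te^{-\ell}\le1/24$ throughout. The following five lemmas are proved in Section A.6.

**Lemma 1.** *Let $Z_s\in[0,1]$ be adapted, with conditional means $z_s$. Each of the following holds for all $j$ simultaneously with probability at least $1-e^{-y}$:*
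$$\sum_{s\le j}Z_s\le2\sum_{s\le j}z_s+y,\qquad\sum_{s\le j}z_s\le2\sum_{s\le j}Z_s+2y.$$

**Lemma 2.** *If $V_s=V_{s-1}+J(a_s)$ and $V_0\succ0$, then*
$$\sum_{s\le j}\min\{1,w_{V_{s-1}}(a_s)\}\le2d\ln\Big(1+\sum_{s\le j}w_{V_0}(a_s)\Big).$$

The next lemma is what allows the benchmark to be clairvoyant.

**Lemma 3.** *Let $u,g$ take values in $[0,1]$ and satisfy $u(\sigma)\le g(\sigma)$ for every selection rule. For i.i.d. menus $M_s$, with probability at least $1-e^{-y}$,*
$$\sum_{s\le j}u(M_s,b_s)\le2\sum_{s\le j}g(M_s,b_s)+4y$$
*for all $j$ and all choices $b_s\in M_s$.*

**Lemma 4.** *Consider two laws for a finite sequence of conditionally Gaussian observations with identity covariance. Suppose their predictable means differ by $e_s$, where $\sum_s\|e_s\|^2\le1/\ell$ surely. Then every statistic $R\in[0,T]$ satisfies $\mathbb E'R\le8\,\mathbb ER+Te^{-\ell}$.*

**Lemma 5.** *Given $V\succ0$ and $Z\sim N(V\theta,V)$, one can answer adaptively chosen requests $b_1,b_2,\dots$ without knowing $\theta$, as long as $\sum_sw_V(b_s)<1$. Given $\theta$ and the earlier answers, the answer to $b_s$ has law $N(O(b_s)\theta,I)$.*

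### A.1. Proof of Theorem 1

Write $\Delta_t$ for the posterior mean gap given $H_t$, and $\sigma_t$ for the policy's selection rule. Since $\tilde\theta_t$ and $\theta$ have the same law given $H_t$ and $\mathcal A_t$, the Bayes regret equals $\mathbb E\sum_tc_t$.

Let $\delta_t$ be the conditional probability, given $H_t$, that the confidence bounds fail. By Markov's inequality, with probability at least $1-1/T$ we have $\delta_t\le1/T$ for all $t$.

*The competitive bound.* Fix a price $\lambda$. Call round $t$ *tight* if
$$\lambda(\rho_t(\sigma)+1/T)\le\Delta_t(\sigma)\quad\text{for all }\sigma.$$
At price $\lambda$, the rule $\sigma_t$ minimizes $\Delta_t-\lambda\rho_t$. So in a round that is not tight, $\Delta_t(\sigma_t)\le\lambda\rho_t(\sigma_t)+\lambda/T$.

Apply Lemma 1 with $y=\ell$ to the charges and to $\rho_t(A_t)$, starting when price $\lambda$ is reached. Outside an event of probability $2e^{-\ell}$, if no round is tight then the charges at this price total at most
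$$2\lambda(2W\ell+2\ell+1)+\ell<10\lambda W\ell.$$
Outside this event, the price can therefore double only if some round is tight.

Fix a clairvoyant policy $\pi^*$ with Bayes regret $R^*$. Let $r(\theta)$ be its expected regret given $\theta$. Then $R_t=\mathbb E[r(\theta)\mid H_t]$ is a nonnegative martingale with mean $R^*$.

Suppose round $t$ is tight and $\delta_t\le1/T$, and condition on $H_t$. Run $\pi^*$ on fresh menus $M_s$, answering its action $b_s$ with a draw from $N(\hat\mu_t(b_s),1)$. Stop at the first $s^*$ for which $\sum_{s\le s^*}(\rho_t(b_s)+1/T)\ge1$. Necessarily $s^*\le T$.

Apply Lemma 3 with $u=(\rho_t+1/T)/2$, $g=\Delta_t/(2\lambda)$ and $y=1/16$. With probability at least $1/17$,
$$\sum_{s\le s^*}\Delta_t(M_s,b_s)\ge\lambda/4.$$
The simulation is independent of $\theta$ given $H_t$, so its expected regret is at least $\lambda/68$.

The actions $b_1,\dots,b_{s^*}$ depend only on the answers before step $s^*$, and $\sum_{s<s^*}\mathrm{rad}_t(b_s)^2<1/\ell$. For each $\theta$ covered by the confidence bounds, Lemma 4 thus bounds the expected simulated regret by $8r(\theta)+1$. The other values of $\theta$ contribute at most $T\delta_t\le1$. Hence $\lambda/68\le8R_t+2$, and since $\lambda\ge512$ we get $R_t\ge\lambda/1088$.

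The maximal inequality for $R_t$ now gives
$$\Pr(\text{price }\lambda\text{ is doubled})\le1088R^*/\lambda+2/T.$$
Only prices $\lambda\le T$ can be doubled, and the charges at price $\lambda$ total at most $11\lambda W\ell$. Summing over prices bounds the regret by $CW\ell(1+\ell R^*)$. Take the infimum over $\pi^*$.

*The worst-case bound.* Let $\mu_t$ be the posterior mean reward. For a covered $\theta$,
$$f_\theta(a)-\mu_t(a)\le\min\{1,2\,\mathrm{rad}_t(a)\}+\delta_t.$$
Also $\min\{1,2x\}-\lambda\min\{1,\ell x^2\}\le1/(\lambda\ell)$ for $x\ge0$. Compare the score of $A_t$ with that of the optimal action and average over $\theta$. This gives
$$\Delta_t(\mathcal A_t,A_t)\le\lambda\rho_t(A_t)+\frac1{\lambda\ell}+2\delta_t.$$

Consider the first price with $\lambda\ge\sqrt{T/W}/\ell$. By Lemma 1, except with probability $2/T$, its charges are at most
$$2\big(\lambda W\ell+T/(\lambda\ell)+2\big)+\ell<10\lambda W\ell.$$
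In that case it is never doubled, and all charges sum to at most $22\lambda W\ell\le C(\sqrt{WT}+W\ell)$. The exceptional event contributes at most $2$. ∎

### A.2. Proof of Proposition 2

Condition on $\mathcal F_k$, and write $\nu=\nu_k$ and $\lambda=\lambda_k$. Let $x_\sigma=\mathbb E_M X(\sigma(M))$, and let $\mathcal K$ be the closed convex hull of these vectors. With $v(\theta)=\mathbb E_M\max_{a\in M}f_\theta(a)$,
$$\Delta_\theta(\sigma)=v(\theta)-\langle\theta,x_\sigma\rangle.\tag{3}$$
The right side extends to an affine function on $\mathcal K$ that is $S$-Lipschitz and takes values in $[0,1]$.

Let $\hat\Delta_j$ be the average of these functions over the epoch's first $j$ samples. The set $\mathcal K$ has a $1/(ST)$-net of size at most $(1+2SLT)^d\le e^{d\ell}$. Apply Lemma 1 with $y=2d\ell$ at each point of the net. With probability at least $1-2e^{-\ell}$, for all $j\le T$ and everywhere on $\mathcal K$,
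$$\hat\Delta_j\le2\Delta_\nu+\frac{3d\ell}j,\qquad\Delta_\nu\le2\hat\Delta_j+\frac{5d\ell}j.\tag{4}$$

Number the rounds of the epoch $s=1,2,\dots$. Let $\sigma_s$ be the selection rule, and $w_s$ the function $w_V$, used in round $s$. Familiar actions have $w_{\epsilon U}\le1$, so Lemma 2 gives $\sum_sw_s(A_s)\le2d\ell$, with blank rounds contributing zero.

The conditional means of $w_s(A_s)$ and of the charge are $w_s(\sigma_s)$ and $\Delta_\nu(\sigma_s)$. By Lemma 1, with probability at least $1-2e^{-\ell}$,
$$\sum_sw_s(\sigma_s)\le6d\ell,\qquad\sum_sc_s\le2\sum_s\Delta_\nu(\sigma_s)+\ell.\tag{5}$$

Suppose that (4) and (5) hold and the epoch is completed. Put
$$\psi=\inf_\sigma\{2\Delta_\nu(\sigma)-\lambda w_{V_k}(\sigma)\}.$$
For $s\ge2$, the rule $\sigma_s$ minimizes $\hat\Delta_{s-1}-\lambda w_s$, and $w_s\ge w_{V_k}$. Using both parts of (4),
$$\Delta_\nu(\sigma_s)\le2\psi+2\lambda w_s(\sigma_s)+\frac{11d\ell}{s-1}.$$
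Sum over $s$, bounding the first round by $1$. By (5) and $\lambda\ge\ell$,
$$100\lambda d\ell\le\sum_sc_s\le4n_k\psi^++24\lambda d\ell+22d\ell^2+\ell\le4n_k\psi^++47\lambda d\ell.$$
Thus $\psi\ge\lambda\kappa/(8n_k)$, which implies (2). ∎

### A.3. Proof of Proposition 3

Condition on $\mathcal F_1$, which fixes $\mathcal K$. Define the cone
$$\mathcal C=\{(r,rx):r\ge0,\ x\in\mathcal K\}.$$
By (3), $\Delta_{\nu_k}+1/T$ extends from $\{1\}\times\mathcal K$ to a linear function $G_k$ with $r/T\le G_k\le2r$ on $\mathcal C$. The sequence $G_k$ is a martingale. Let
$$\Phi_k=\ln\int_{\mathcal C}e^{-G_k}-\ln\int_{\mathcal C}e^{-2r},$$
using Lebesgue measure on the span of $\mathcal C$. By scaling,
$$0\le\Phi_k\le(d+1)\ln(2T)\le2d\ell.$$

Let $z$ have density proportional to $e^{-G_k}$ on $\mathcal C$, and put $D=G_k-G_{k+1}$. By Jensen's inequality,
$$\Phi_{k+1}-\Phi_k=\ln\mathbb E_ze^{D(z)}\ge D(\mathbb E_zz).$$

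Suppose that epoch $k$ collapses. Then some $z_0\in\mathcal C$ has $G_k(z_0)=1$ and $u:=D(z_0)\in(\frac12,1)$. Every line parallel to $z_0$ that meets $\mathcal C$ meets it in a half-line. Therefore $z=z'+\chi z_0$, where $z'$ is the endpoint of that half-line and $\chi$ is an independent standard exponential variable. Applying Jensen's inequality only to $z'$ gives
$$\Phi_{k+1}-\Phi_k\ge D(\mathbb E_zz)-u-\ln(1-u)\ge D(\mathbb E_zz)+\tfrac16.$$

The vector $\mathbb E_zz$ and the event $\{k\le\bar k\}$ are $\mathcal F_k$-measurable. Hence $D(\mathbb E_zz)$ has conditional mean zero, and
$$\mathbb E\sum_{k\le\bar k}\lambda_k\mathbf 1\{k\text{ collapses}\}\le6\,\mathbb E\sum_{k\le\bar k}\lambda_k(\Phi_{k+1}-\Phi_k)\le12d\ell\,\mathbb E\lambda_{\bar k}.$$
The last step is summation by parts, using that $\lambda_k$ increases. Now apply (1). ∎

### A.4. Proof of Proposition 4

**Step 1: Unfamiliar menus.** For a matrix $B\succ0$, let $\omega_B(M)=\max_{a\in M}w_B(a)$, evaluated on the original menu. Define
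$$\phi_B(M)=\min\{1,\omega_B(M)\}\,\mathbf 1\{\omega_B(M)>\tau\},\qquad h(B)=\mathbb E_M\phi_B(M).$$
If $\phi_{U_{t-1}}(\mathcal A_t)>0$, then round $t$ is unfamiliar and this value equals $\min\{1,w_{U_{t-1}}(A_t)\}$. By Lemma 2,
$$\sum_{t\le n}\phi_{U_{t-1}}(\mathcal A_t)\le2d\ln(1+2\ell TS^2L^2)\le6d\ell.$$
The sequence $h(U_t)$ is nonincreasing. Taking expectations, and separately applying Lemma 1, we obtain
$$\mathbb Eh(U)\le6d\ell/n,\qquad\Pr\big(h(U)>14d\ell/n\big)\le e^{-\ell}.\tag{6}$$
Let $\mathcal U$ be the event $h(U)\le14d\ell/n$.

If $n<\kappa$, no epoch is completed, so assume $n\ge\kappa$. Put $T'=\lceil T/\kappa\rceil$ and $n'=\lceil n/\kappa\rceil\le2n/\kappa$. Fix a clairvoyant policy $\pi^*$ for horizon $T'$, with Bayes regret $R^*$. Draw fresh menus $M_1,\dots,M_{T'}$, independent of $\theta$ and of the real run. Let
$$\mathcal E=\Big\{\sum_{s\le n'}\phi_U(M_s)<1\Big\}.$$
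On $\mathcal U$, Markov's inequality gives $\Pr(\mathcal E^c\mid\text{real run})\le n'h(U)\le0.28$.

**Step 2: The simulation.** Let $Z_0^\circ$ be the sum of $O(A_t)^\top Y_t$ over the unfamiliar rounds $t\le n$, and let $\hat\theta=U^{-1}Z_0^\circ$. Let $Z_k^\circ$ be the same sum over the familiar rounds of epoch $k$.

These sums omit the initial matrices $U_0$ and $\epsilon U$. To supply them, set $Z_k=Z_k^\circ+\zeta_k$, with independent draws
$$\zeta_0\sim N(0,U_0),\qquad\zeta_k\sim N(\epsilon U\hat\theta,\epsilon U)\quad(1\le k\le2\kappa\ell).$$
This range suffices, because a completed epoch has $\lambda_k\le T$.

On $\mathcal E$, simulate $\pi^*$ on the fresh menus, and call its actions $b_s$. After each completed epoch $k$, continue the simulation for the longest block of steps $I_k$ whose total load $p_k$ is less than $1$. Answer the actions using Lemma 5:

- A familiar step is answered from $(Z_k,V_k)$.
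- An unfamiliar step is answered from $(Z_0,U)$, which is shared by all blocks. Its load and gap are those of the blank action.

The load constraint and the event $\mathcal E$ ensure that Lemma 5 applies.

We have $|I_k|<n_k/\kappa$, so fewer than $n'$ steps are executed in total. There is therefore always a next step, and every block has load at least $1-2/\lambda_1\ge\frac12$. Define the simulated regret
$$R=\mathbf 1_{\mathcal E}\sum_k\sum_{s\in I_k}\Delta_\theta(M_s,b_s)\in[0,T].$$

**Step 3: The simulated regret is small.** First consider an *ideal* simulation, in which $\zeta_0$ has mean $U_0\theta$ and each $\zeta_k$ has mean $\epsilon U\theta$. We claim that it produces an initial segment of a genuine run of $\pi^*$.

Begin by revealing $\theta$, the fresh menus, $\mathcal F_1$, $\zeta_0$, the private randomness of $\pi^*$, and the auxiliary randomness used with $Z_0$. Then, for each epoch in turn, reveal:

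1. its real menus, samples and actions;
2. the simulated familiar answers in its block, one at a time;
3. its remaining randomness.

The first item does not depend on $\zeta_k$ or on the epoch's observation noise, because the posterior is frozen. Given this item and everything before it, a completed epoch has $Z_k\sim N(V_k\theta,V_k)$. By Lemma 5, the noise in each familiar answer is standard Gaussian and independent of everything revealed earlier. After padding with fresh Gaussians, these noises form an i.i.d. sequence independent of the initially revealed variables.

The real unfamiliar actions depend only on the real menus. So given $\theta$, the real menus up to round $n$, and the fresh menus, we have $Z_0\sim N(U\theta,U)$. By the previous paragraph, this remains true given the familiar noise sequence and the private randomness of $\pi^*$. Each request to $Z_0$ is then a function of the earlier answers from $Z_0$, however the steps are divided into blocks. By Lemma 5, these answers also have independent standard Gaussian noise.

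This proves the claim. Gaps are nonnegative, so $\mathbb E_{\rm ideal}R\le R^*$.

We now compare the two simulations. The design behind $\hat\theta$ is independent of the noise. By Gaussian concentration, with probability at least $1-e^{-\ell}$,
$$\|\hat\theta-\theta\|_U^2\le(1+\sqrt d+\sqrt{2\ell})^2\le9d\ell.$$
Condition on $\theta$ and the real run. The simulations differ only in the means of the $\zeta_k$. On the event above, the squared distance between these means, after whitening, is at most
$$\|\theta\|_{U_0}^2+2\kappa\ell\epsilon\,\|\hat\theta-\theta\|_U^2\le\frac1{2\ell}+\frac{18d}\kappa\le\frac1\ell.$$
Lemma 4 gives
$$\mathbb ER\le8R^*+2Te^{-\ell}\le8R^*+1.\tag{7}$$

**Step 4: The simulated regret is large.** In the actual simulation, $\mathcal E$ and block $I_k$, including its actions, are determined by $\mathcal F_{k+1}$ and by randomness independent of $\theta$ and the real run. Hence
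$$\mathbb ER=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_k\sum_{s\in I_k}\Delta_{\nu_{k+1}}(M_s,b_s)\Big].\tag{8}$$

Condition on the real run, and let $k$ be good. By (2), $\Delta_{\nu_k}(\sigma)\ge\lambda_k\kappa/(16T)\ge2/T$ for all $\sigma$. Since the epoch does not collapse, $\Delta_{\nu_{k+1}}(\sigma)\ge\Delta_{\nu_k}(\sigma)/4$. Thus
$$u=\frac{\lambda_1}{64}\,p_k,\qquad g=\frac{\lambda_1}{\lambda_k}\,\Delta_{\nu_{k+1}}$$
satisfy the hypotheses of Lemma 3.

Apply that lemma with $y=2\ell$ for every good epoch and every starting index. The total failure probability is at most $T^2e^{-2\ell}\le1/576$. When all these bounds and $\mathcal E$ hold, each good block satisfies
$$16\ell=\frac{\lambda_1}{128}\le\sum_{I_k}u\le2\sum_{I_k}g+8\ell.$$
Its sum of gaps in (8) is then at least $4\ell\lambda_k/\lambda_1=\lambda_k/512$.

On $\mathcal U$, this happens with conditional probability at least $\frac12$. Combining (6), (7) and (8),
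$$\mathbb E\sum_{k\text{ good}}\lambda_k\le1024\,(8R^*+1)+Te^{-\ell}.$$
Take the infimum over $\pi^*$. ∎

### A.5. Final Step of the Proof of Theorem 2

By Proposition 2 and (1), completed epochs that violate (2) contribute at most $4e^{-\ell}(\lambda_1+2T/\kappa)\le\lambda_1$ to $\mathbb E\Sigma$. Add the bounds of Propositions 3 and 4, and move $0.12\,\mathbb E\Sigma$ to the left. This gives
$$\mathbb E\Sigma\le C\big(\mathrm{OPT}(\lceil T/\kappa\rceil)+d\ell^2\big).$$

Within epoch $k$, condition on $\mathcal F_k$, the menus so far, and the epoch's earlier samples. These determine the current action and whether the epoch is still running. Under this conditioning, both $\theta$ and the next sample have law $\nu_k$. So the expected regret on the familiar rounds of the stage equals the expected total charge. By (1), this is at most
$$\mathbb E\sum_{k\le\bar k}(\kappa\lambda_k+1)\le Cd\ell\big(\mathrm{OPT}(\lceil T/\kappa\rceil)+d\ell^2\big).$$

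A menu is unfamiliar with conditional probability at most $h(U)/\tau$. By (6), the stage has at most $6d\ell/\tau\le Cd^3\ell^6$ unfamiliar rounds in expectation. Each costs at most $1$. Summing over the at most $2\ell$ stages and adding round 1 proves the theorem. ∎

### A.6. Deferred Proofs of Lemmas

*Proof of Lemma 1.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum(Z_s-2z_s)$ and $\exp\sum(z_s/2-Z_s)$ are supermartingales. Apply the maximal inequality. ∎

*Proof of Lemma 2.* We have $\det V_s/\det V_{s-1}\ge1+w_{V_{s-1}}(a_s)$, and $\min\{1,x\}\le2\ln(1+x)$. So the sum is at most $2\ln\det(V_0^{-1}V_j)$. Every eigenvalue of $V_0^{-1}V_j$ is at most $1+\sum_sw_{V_0}(a_s)$. ∎

*Proof of Lemma 3.* Let $Z(M)=\max_{a\in M}(u-g)(M,a)\in[-1,1]$. The maximizer is a selection rule, so $\mathbb EZ^+\le\mathbb EZ^-$. By convexity,
$$\mathbb Ee^{Z^+/4-Z^-/2}\le1+(e^{1/4}-1)\mathbb EZ^+-(1-e^{-1/2})\mathbb EZ^-\le1.$$
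With probability at least $1-e^{-y}$, all partial sums of $Z^+-2Z^-$ are therefore at most $4y$. Finally, every action satisfies
$$u-2g\le\min\{u-g,\ 2(u-g)\}\le Z^+-2Z^-.\qquad∎$$

*Proof of Lemma 4.* Under the primed law, the log-likelihood ratio is $\sum\langle e_s,\xi_s\rangle+\frac12\sum\|e_s\|^2$, with $\xi_s$ standard Gaussian. The first sum exceeds $\sqrt2$ with probability at most $e^{-\ell}$. Otherwise the likelihood ratio is at most $e^{\sqrt2+1/6}<8$. ∎

*Proof of Lemma 5.* For a request with matrix $O$, return $Y=OV^{-1}Z+\xi$, where $\xi\sim N(0,I-OV^{-1}O^\top)$ is independent. Then $Y\sim N(O\theta,I)$ and $\operatorname{Cov}(Z,Y)=O^\top$.

It follows that $Z'=Z-O^\top Y$ is independent of $Y$, and has law $N(V'\theta,V')$ with $V'=V-O^\top O$. Continue with $(Z',V')$. The condition $\sum_sw_V(b_s)<1$ implies $\sum_sJ(b_s)\prec V$, so every step is well defined. ∎

## Appendix B. Proofs of the Lower Bounds

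Let $\delta=1/(10\sqrt T)$. A *betting menu* for a sign $s\in\{\pm1\}$ has two actions, with mean rewards $\delta s/2$ and $-\delta s/2$. A wrong bet costs $\delta$. By Pinsker's inequality, the laws of $T$ betting observations under the two signs are within total variation $\delta\sqrt T/2=1/20$. A guess of a uniform sign based only on these observations is thus wrong with probability at least $19/40$.

### B.1. Proof of Theorem 3

*The instance.* Let $r=d-2$ and $\eta^2=r/(400\sqrt T)$. By the Gilbert–Varshamov bound, there is a code $\mathcal Z\subset\{\pm1\}^r$ with $|\mathcal Z|\ge e^{r/8}$ and minimum distance at least $r/4$.

Choose $k=O(\ln Q)$ such that $(60Q+1)^2(3/4)^k\le1/20$. Let $I$ be a list of $k$ independent uniform indices, and let $F:\{\pm1\}^k\to\{\pm1\}$ be uniformly random. Given $(I,F)$, the prior is
$$\theta=(1,z,s),\qquad z\text{ uniform on }\mathcal Z,\qquad s=F(z_I).$$

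With probability $\frac12$, the menu is the betting menu for $s$. Otherwise an index $i$ is chosen uniformly. The menu then offers a safe action with mean $\frac14$ and a *probe* with mean $\eta z_i$. A probe has gap at least $\frac15$.

*The benchmark.* Probe each index in $I$ the first $n_0=\lceil4\eta^{-2}\ln T\rceil$ times it is offered. This identifies $z_I$ with error probability at most $1/T$, and takes at most $2rkn_0$ rounds in expectation. Since $2r\delta\le1$,
$$\mathrm{OPT}(T)\le2kn_0+1\le C\sqrt T\ln Q\ln T/d.$$

*Reduction to lookups.* Give the algorithm the code, and let it look up the *label* $F(z'_I)$ of any codeword $z'$. Every likelihood factors as $L_1(z)L_2(s)$.

To sample a posterior, rank the codewords by $\ln L_1$ plus independent Gumbel noise. Look up labels in that order until both signs have appeared or the code is exhausted. Then add $\ln L_2$ and return the overall maximizer, which is the top-ranked word of one of the two labels. This is an exact posterior sample.

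*An ideal experiment.* In the ideal experiment, the labels of codewords are independent fair signs, and the true $s$ is a further independent sign. Each oracle call then makes at most three new lookups in expectation. Let $N=\lfloor\sqrt T\rfloor$. Stop the algorithm just before probe $N+1$ or new lookup $60Q+1$.

Each of the following events has probability at most $1/20$.

1. *The lookup limit stops the run.* This follows from Markov's inequality.
2. *The true $z$ is looked up.* If probes returned pure noise, this would have probability at most $60Q/|\mathcal Z|\le e^{-r/16}$. The KL divergence from that experiment is at most $N\eta^2/2\le r/800$. By data processing, the probability is at most $(r/800+\ln2)/(r/16)\le1/20$.
3. *Two distinct words, among $z$ and those looked up, agree on $I$.* The list $I$ is independent of the ideal run, so the choice of $k$ gives the bound.
4. *Fewer than $T/4$ of the $T$ menus are betting menus.* This follows from Hoeffding's inequality.

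By revealing $F$ one value at a time, we can couple the real and stopped ideal runs so that they agree unless event 2 or 3 occurs.

In the ideal run, the majority bet, with ties broken arbitrarily, is wrong with probability at least $19/40$. So with probability at least $19/40-4/20>1/4$, the real algorithm either makes more than $N$ probes or loses at least $T/8$ bets. Either outcome costs at least $\sqrt T/80$.

The Bayes regret is therefore at least $\sqrt T/320$ on average over $(I,F)$, and hence for some fixed $(I,F)$. ∎

### B.2. Proof of Proposition 1

(a) Let $\theta=(1,s,s)$ with $s$ a uniform sign. The menus $\{e_1/4,\ e_2/8\}$ and $\{\pm\delta e_3/2\}$ are equally likely. Playing $e_2/8$ the first $\lceil128\ln T\rceil$ times it is offered identifies $s$ with error probability at most $1/T$. So $\mathrm{OPT}(T)=O(\log T)$.

TS never plays $e_2/8$, because that action is never optimal. For TS-UCB, the design matrix is diagonal and the two bets have equal radii. Its bet follows the third coordinate of the ridge estimate, which uses only betting observations. Both policies therefore have regret at least $\frac{19}{40}\cdot\frac{\delta T}2\ge\sqrt T/50$.

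(b) Let $n=\lceil8\ln T\rceil$ and $d=20n$, and let $\theta$ be uniform on $\{\pm1\}^d$. The first $n$ menus are $\{e_1/2,\dots,e_d/2\}$. The remaining menus are $\{\pm\delta e_j/2\}$ for a fixed $j$. A clairvoyant policy plays $e_j/2$ in the first $n$ rounds and has regret at most $n+1$.

A non-clairvoyant policy behaves identically for every $j$ during those rounds. So for some $j$, it plays $e_j/2$ at least once with probability at most $n/d=1/20$. For this $j$, the laws of its history under $\theta_j=\pm1$ are within total variation $1/10$. Each bet is then wrong with probability at least $0.45$, and the regret is at least $0.45\,\delta(T-n)\ge\sqrt T/50$. ∎
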